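# Uncertain Linear Programs over Norm Balls: Sharp Bounds on the Value of Further Splitting

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much the splitting-based extended affinely adjustable robust counterpart can gain when each primitive uncertainty is split into more than two parts. We consider linear programs with fixed recourse whose $N$ primitive uncertainties range over a norm ball. Decision rules with $K$ basis functions per coordinate are compared with arbitrary separable rules, and their loss is measured by a scaling of the ball. For the Euclidean ball, the smallest possible worst-case loss is
$$(1+o(1))\min_{c\ge1}\sqrt{c^2+N/U_{K-1}(c)^2}$$
as $N\to\infty$, uniformly in $K$, where $U_{K-1}$ is a Chebyshev polynomial of the second kind. Splitting at explicit breakpoints attains this value, and the lower bound holds for all basis functions on a single instance of polynomial size. For fixed $K$ and the worst absolute norm, the smallest possible loss has order $N^{1/\kappa}$, where $\kappa=\min\{K,\lfloor K/2\rfloor+2\}$.

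*Subject classifications:* programming: linear, robust; decision rules.

*Area of review:* Optimization.

## 1. Introduction

The adjustable robust counterpart of an uncertain linear program lets the recourse decisions respond to the realized data. It is intractable in general, and so the response is usually confined to a class of decision rules. The affinely adjustable robust counterpart (AARC) of Ben-Tal et al. (2004) uses affine functions of the primitive uncertainties. Chen and Zhang (2009) proposed the extended affinely adjustable robust counterpart (EAARC), whose rules are affine in auxiliary variables that range over an extended uncertainty set. Their main construction splits each primitive uncertainty into its positive and negative parts, as in the segregated rules of Chen et al. (2008).

Chen and Zhang also considered splitting into more parts. At the end of their §4, they showed that this gives no improvement for the extended uncertainty set they chose. Rules with many breakpoints were subsequently developed by Goh and Sim (2010) and Georghiou et al. (2015). Thomä et al. (2024a, b) proved that the extended set of Georghiou et al. does not improve on affine rules in robust problems. They also showed that valid inequalities can restore an improvement. Further splitting can therefore help. To our knowledge, however, it has not been determined how much it can help, how many parts are needed, or whether other functions would do better than piecewise-linear ones.

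We answer these questions for norm balls. However finely the coordinates are split, the resulting rule is *separable*, that is, a sum of functions of single coordinates (see Ben-Tal et al. 2009, Chapter 14). We thus take all separable rules as the benchmark. A class of rules loses a factor of at most $\alpha$ if it can protect against the unit ball every decision that separable rules can protect against the ball of radius $\alpha$.

For the Euclidean ball in $\mathbb R^N$, we find the smallest loss achievable with $K$ basis functions per coordinate, including the leading constant as $N\to\infty$. For fixed $K$, it has order $N^{1/(2K)}$. In particular, the largest possible improvement of further splitting over the rule of Chen and Zhang is a factor of $(1+o(1))N^{1/4}$. No other pair of basis functions has an asymptotically smaller loss than theirs. To bring the loss down to a constant $\rho>1$, it is necessary and sufficient to use
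$$(1+o(1))\frac{\ln N}{2\operatorname{arccosh}\rho}$$
parts. An explicit EAARC, with only one linear inequality linking the coordinates, is asymptotically optimal whenever $K=o(\ln N)$.

We then consider all absolute norms, the class used by Chen and Zhang. For $K=1,2,3,\dots$, the worst-case loss grows like $N$ to the power
$$1,\ \tfrac12,\ \tfrac13,\ \tfrac14,\ \tfrac14,\ \tfrac15,\ \tfrac15,\ \tfrac16,\ \tfrac16,\ \dots$$
Each of the second, third, and fourth parts lowers the exponent. After that, only pairs of parts do.

The closest earlier guarantees concern covering problems with nonnegative uncertain right-hand sides. For such problems, Bertsimas and Goyal (2012) analyzed affine rules, and Ben-Tal et al. (2020) and Thomä et al. (2024b) constructed piecewise-affine rules with ratio $O(N^{1/4})$ on the nonnegative part of the Euclidean ball. Those results compare costs with fully adjustable rules and rely on the covering structure. Our upper bounds use the weaker separable benchmark, but they hold for every instance with fixed recourse and for every number of parts. Our lower bounds allow arbitrary basis functions, even ones chosen for the instance.

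The paper proceeds as follows. In §2, we define the loss and reduce upper bounds to a rounding problem. In §3, we develop the dimension argument behind the lower bounds. We treat the Euclidean ball in §4 and absolute norms in §5, and we conclude in §6.

## 2. Separable Decision Rules

In the notation of Chen and Zhang (2009), an *instance* with fixed recourse consists of the constraints
$$\mathbf m^0(\mathbf x)+\mathbf M(\mathbf x)\mathbf z+\mathbf B\mathbf y(\mathbf z)\le\mathbf 0\qquad\forall\,\mathbf z\in\Gamma,\tag{1}$$
where $\mathbf m^0$ and $\mathbf M$ are affine in the first-stage decision $\mathbf x$.

Throughout, $\Gamma\subset\mathbb R^N$ is the unit ball of an *absolute* norm, that is, a norm invariant under sign changes of the coordinates. We scale the coordinates so that the unit vectors $\mathbf e^i$ have norm one. Such a norm is nondecreasing in each $|z_i|$ (Chen and Zhang 2009, Lemma 7). Hence $\|\mathbf z\|_\infty\le\|\mathbf z\|\le\|\mathbf z\|_1$.

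Let $X_{\rm sep}(\Gamma)$ be the set of $\mathbf x$ for which (1) holds with some rule $\mathbf y(\mathbf z)=\sum_i\mathbf f_i(z_i)$, and define $X_{\rm sep}(\alpha\Gamma)$ in the same way. A *basis of order $K$* is a family $\phi$ of arbitrary functions $\phi_{ik}:[-1,1]\to\mathbb R$, where $1\le i\le N$ and $1\le k\le K$. It generates the *rules of order $K$*
$$\mathbf y(\mathbf z)=\mathbf y^0+\sum_{i=1}^N\sum_{k=1}^K\mathbf y^{ik}\phi_{ik}(z_i).\tag{2}$$
Let $X_\phi(\Gamma)$ be the set of $\mathbf x$ for which (1) holds with a rule of the form (2). The AARC has order one, and the splitting-based EAARC has order two. The smallest possible loss at order $K$ is
$$\alpha_K(\Gamma)=\inf\{\alpha\ge1:\ \text{some }\phi\text{ of order }K\text{ satisfies }X_{\rm sep}(\alpha\Gamma)\subseteq X_\phi(\Gamma)\text{ for all instances}\}.$$
It is nonincreasing in $K$. The set $X_\phi(\Gamma)$ imposes the constraints only at the true values of the basis functions. A lower bound on $\alpha_K(\Gamma)$ therefore applies to every extended uncertainty set that contains those values.

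To split $z_i$ into $K$ parts, choose *knots* $-1=b_{i0}<\dots<b_{iK}=1$. For $t\in[-1,1]$, let $\boldsymbol\lambda_i(t)$ be the probability vector that has mean $t$ and is supported on the knots adjacent to $t$. Its $K+1$ entries are piecewise linear and sum to one, so they define a basis $\phi$ of order $K$.

An extended uncertainty set for these knots is a set $\Lambda$ of pairs $(\mathbf z,\boldsymbol\lambda)$ satisfying
$$\lambda_{ik}\ge0,\qquad\sum_k\lambda_{ik}=1,\qquad\sum_k\lambda_{ik}b_{ik}=z_i,\tag{3}$$
and containing $(\mathbf z,\boldsymbol\lambda_1(z_1),\dots,\boldsymbol\lambda_N(z_N))$ for every $\mathbf z\in\Gamma$. Let $X_{\rm EAARC}(\Lambda)$ be the set of $\mathbf x$ for which some rule affine in $\boldsymbol\lambda$ satisfies the inequalities in (1) on all of $\Lambda$.

**LEMMA 1.** *Suppose that for each $(\mathbf z,\boldsymbol\lambda)\in\Lambda$ there is a random vector $\boldsymbol\xi$, with values in $\alpha\Gamma$, such that $\Pr(\xi_i=b_{ik})=\lambda_{ik}$ for all $i$ and $k$. Then every instance satisfies*
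$$X_{\rm sep}(\alpha\Gamma)\subseteq X_{\rm EAARC}(\Lambda)\subseteq X_\phi(\Gamma).$$

PROOF. Let $\sum_i\mathbf f_i$ be feasible for $\mathbf x$ on $\alpha\Gamma$. Evaluate the constraints at $\boldsymbol\xi$ and take expectations. Because $\mathbb E\boldsymbol\xi=\mathbf z$, the affine rule $\sum_{i,k}\lambda_{ik}\mathbf f_i(b_{ik})$ is feasible at $(\mathbf z,\boldsymbol\lambda)$. This proves the first inclusion. The second follows by substituting $\boldsymbol\lambda_i=\boldsymbol\lambda_i(z_i)$. □

The construction gives a recourse variable no dependence on coordinates that it did not already use. All of our upper bounds thus extend to multistage problems with arbitrary information sets.

The random vectors will come from the following standard fact of Shapley–Folkman type (see Aubin and Ekeland 1976).

**LEMMA 2.** *Let $\xi_1,\dots,\xi_N$ have given finitely supported distributions, and suppose that the values of each $\xi_i^2$ lie in an interval of length $D$. Then there is a joint distribution with these marginals under which $\sum_i\xi_i^2\le\sum_i\mathbb E\xi_i^2+D$ always holds.*

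PROOF. The tuples of distributions on the given supports form a product of simplices. Intersect it with the hyperplane that fixes $\sum_i\mathbb E\xi_i^2$. A vertex of the intersection lies on a face of the product of dimension at most one, so at most one of its distributions is not a point mass. The claim holds for such a tuple. The given tuple is a convex combination of vertices, and we mix their joint distributions accordingly. □

**EXAMPLE 1.** The splitting-based EAARC uses $\mathbf z=\mathbf v-\mathbf w$, with $\mathbf v,\mathbf w\ge\mathbf 0$ and $\|\mathbf v+\mathbf w\|\le1$. It corresponds to the knots $-1,0,1$ and the weights $(w_i,1-v_i-w_i,v_i)$. Giving $\mathbf v+\mathbf w$ suitable random signs shows that $(\mathbf v,\mathbf w)$ is an average of pairs $(\mathbf z^+,\mathbf z^-)$ with $\mathbf z\in\Gamma$. Its feasible set is therefore exactly $X_\phi(\Gamma)$ for these knots.

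For the Euclidean ball, $\sum_i\mathbb E\xi_i^2=\|\mathbf v+\mathbf w\|_1\le\sqrt N$. By Lemmas 1 and 2, no separable rule improves on this EAARC by a factor greater than $(\sqrt N+1)^{1/2}$.

## 3. A Dimension Bound

Our hard instances have a scalar first-stage decision $x$. Given a finite set $G\subset[-1,1]$, they take the form
$$\begin{aligned}\max\quad&x\\ \text{s.t.}\quad&y_{is}\ge0,\qquad\sum_{s\in G}y_{is}=1,\qquad\sum_{s\in G}s\,y_{is}=xz_i,\qquad i=1,\dots,N,\end{aligned}\tag{4}$$
together with linear budget constraints that involve only $\mathbf y$.

If a separable rule achieves $x=1$ on $\Gamma$, then rescaling gives $1/\alpha\in X_{\rm sep}(\alpha\Gamma)$. If, in addition, every rule of order $K$ has $x\le1/\rho$ on $\Gamma$, then $\alpha_K(\Gamma)\ge\rho$.

Consider a feasible rule of order $K$ with $x>0$. Let $\mu_i(\mathbf z)$ be the measure with mass $y_{is}(\mathbf z)$ at $s/x$. It is a probability measure with mean $z_i$, and separability gives
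$$\mu_i(\mathbf z)-\mu_i(\mathbf z-z_i\mathbf e^i)=\mu_i(z_i\mathbf e^i)-\mu_i(\mathbf 0).\tag{5}$$
Moreover, by (2), every fixed signed measure $\nu$ satisfies
$$\dim\operatorname{span}\{\nu+\mu_i(t\mathbf e^i):|t|\le1\}\le K+1.\tag{6}$$

We will contradict (6) by exhibiting $K+2$ independent measures. For an interval $I=[\ell,r]$, define
$$T_I(\xi)=\min\{\xi-\ell,\ r-\xi\}.$$
One endpoint may be infinite, in which case its term is omitted. We say that a finitely supported signed measure $\nu$ is *anchored in $I$* if $\int g\,d\nu>0$ for every 1-Lipschitz function $g\ge T_I$. For a probability measure, this simply means that $\int T_I\,d\nu>0$.

**LEMMA 3.** *Measures anchored in intervals with pairwise disjoint nonempty interiors are linearly independent.*

PROOF. If $I=[\ell,r]$ lies to the left of $I'=[\ell',r']$, then
$$T_I(\xi)+T_{I'}(\xi)\le(r-\xi)+(\xi-\ell')\le0.$$
Let $\nu_j$ be anchored in $I_j$, and suppose that $\sum_j\gamma_j\nu_j=0$ is a nontrivial relation. After changing sign if necessary, some $\gamma_j$ is positive. The function $g=\max\{T_{I_j}:\gamma_j>0\}$ is 1-Lipschitz. It satisfies $g\ge T_{I_j}$ when $\gamma_j>0$, and $-g\ge T_{I_j}$ when $\gamma_j<0$. Hence $\sum_j\gamma_j\int g\,d\nu_j>0$, a contradiction. □

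Testing a linear relation against a function with matching signs is a classical way to bound the accuracy of positive operators of finite rank (Videnskii 1981, Sidorov 2001). Lemma 3 adapts that idea to intervals of very different lengths.

## 4. The Euclidean Ball

In this section, $\Gamma$ is the Euclidean unit ball and $N\ge4$. The Chebyshev polynomials of the second kind are given by $U_{K-1}(\cosh h)=\sinh(Kh)/\sinh h$. Define
$$R=R(N,K)=\min_{c\ge1}\sqrt{c^2+\frac N{U_{K-1}(c)^2}}.$$
For $c\ge1$ and $\theta\ge1$, we have
$$U_n(c)\le U_{n+1}(c)\le2c\,U_n(c),\qquad U_n(\theta c)\ge\theta^nU_n(c).\tag{7}$$
The first two inequalities follow from the recurrence $U_{n+1}=2cU_n-U_{n-1}$. The last holds because the $n$ roots of $U_n$ lie symmetrically in $(-1,1)$. In particular, $R(N,1)^2=N+1$, and $R(N,K)^2\le R(N,2)^2=\sqrt N$ for $K\ge2$.

Both bounds rest on one identity. Let $\ell=\sigma\sinh(u-h)$, $r=\sigma\sinh(u+h)$, and $c=\cosh h$. Then $\ell+r=2c\sigma\sinh u$ and $\ell r=\sigma^2(\sinh^2u-\sinh^2h)$. The chord of the parabola $t^2$ over $[\ell,r]$ is therefore
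$$(\ell+r)t-\ell r=c^2t^2+\sigma^2\sinh^2h-(ct-\sigma\sinh u)^2.\tag{8}$$

We begin with the construction. Let $c=\cosh h$ attain the minimum in the definition of $R$, and give every coordinate the knots
$$b_k=\frac{\sinh((2k-K)h)}{\sinh(Kh)},\qquad k=0,\dots,K.\tag{9}$$
When $h=0$, we take the limit, in which the knots are equally spaced.

**THEOREM 4.** *For the knots (9), the polytope*
$$\Lambda=\Big\{(\mathbf z,\boldsymbol\lambda):\ \text{(3) holds and }\sum_{i,k}b_k^2\lambda_{ik}\le R^2\Big\}$$
*is an extended uncertainty set for the Euclidean ball, and every instance satisfies*
$$X_{\rm sep}\big(\sqrt{R^2+1}\,\Gamma\big)\subseteq X_{\rm EAARC}(\Lambda)\subseteq X_{\rm sep}(\Gamma).$$

PROOF. Applying (8) with $\sigma=1/\sinh(Kh)$, and passing to the limit if $h=0$, gives
$$\sum_kb_k^2\lambda_{ik}(t)\le c^2t^2+\frac1{U_{K-1}(c)^2},\qquad|t|\le1.\tag{10}$$
Summing over the coordinates shows that the weights of every $\mathbf z\in\Gamma$ satisfy the added inequality. The inclusions now follow from Lemma 1 and from Lemma 2 with $D=1$. □

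Because $\Lambda$ has $O(NK)$ linear constraints, this EAARC is a linear program of polynomial size (Chen and Zhang 2009, §3).

**EXAMPLE 2.** Let $N=10^4$. The guarantee of Theorem 4 is below $10.1$, $4.2$, and $2.8$ for $K=2$, $3$, and $4$, respectively. To check this, take $c^2=50$, $11$, and $5$.

We now show that no basis is asymptotically better. Consider (4) with $G=\{l/N:l=-N,\dots,N\}$ and the single budget constraint
$$\sum_{i=1}^N\sum_{s\in G}s^2y_{is}\le1+\frac1{4N}.\tag{11}$$
The interpolation weights of $z_i$ on $G$ have second moment at most $z_i^2+1/(4N^2)$. Thus a separable rule achieves $x=1$.

**THEOREM 5.** *For every $\varepsilon>0$, there is an $N_0$ with the following property. For all $N\ge N_0$ and all $K\ge1$, every rule of order $K$ that satisfies (4) and (11) on the Euclidean ball has $x\le(1+\varepsilon)/R(N,K)$.*

PROOF. We may assume that $x>0$. Let $m_i(\mathbf z)$ be the second moment of $\mu_i(\mathbf z)$, and set $P=(1+1/(4N))/x^2$. Then
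$$m_i(\mathbf z)\ge z_i^2,\qquad\sum_im_i(\mathbf z)\le P\qquad\forall\,\mathbf z\in\Gamma.$$
In particular, $P\ge1$. It suffices to show that $P\ge(1-o(1))R^2$, uniformly in $K$.

Suppose first that $K=1$. By (6), the three measures $\mu_i(\pm\mathbf e^i)$ and $\mu_i(\mathbf 0)$ are dependent. Their masses and means force $2\mu_i(\mathbf 0)=\mu_i(\mathbf e^i)+\mu_i(-\mathbf e^i)$. Hence $m_i(\mathbf 0)\ge1$ for all $i$, and $P\ge N=R^2-1$.

Now let $K\ge2$. We may assume that $P\le R^2\le\sqrt N$. Fix $0<\delta\le1/10$. Below, "$N$ large" refers to a threshold that depends only on $\delta$.

*Step 1. We remove the dependence of $m_i$ on the other coordinates.* Let $\Gamma'=\sqrt{1-\delta^2}\,\Gamma$ and
$$\Psi(\mathbf z)=\sum_im_i(\mathbf z-z_i\mathbf e^i)\ge0.$$
Choose $\bar{\mathbf z}\in\Gamma'$ with $\Psi(\bar{\mathbf z})\le\inf_{\Gamma'}\Psi+\delta$. For $|t|\le1$, define the signed measure
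$$\nu_i^t=\mu_i(\bar{\mathbf z}-\bar z_i\mathbf e^i)+\mu_i(t\mathbf e^i)-\mu_i(\mathbf 0).$$
If $|t|\le\delta$, then $\bar{\mathbf z}+(t-\bar z_i)\mathbf e^i\in\Gamma$, and (5) shows that $\nu_i^t$ is the value of $\mu_i$ at this point. It is then a probability measure with mean $t$. Denote its second moment by $f_i(t)$. By (5), every $\mathbf z\in\Gamma'\cap[-\delta,\delta]^N$ satisfies
$$\sum_if_i(z_i)=\sum_im_i(\mathbf z)-\Psi(\mathbf z)+\Psi(\bar{\mathbf z})\le(1+\delta)P.\tag{12}$$

*Step 2. We bound one of the $f_i$ by a parabola.* Let $\zeta_1,\dots,\zeta_N$ be finitely supported random variables in $[-\delta,\delta]$ with $\sum_i\mathbb E\zeta_i^2\le1-2\delta^2$. By Lemma 2, they have a joint distribution supported in $\Gamma'$. Therefore (12) gives $\sum_i\mathbb Ef_i(\zeta_i)\le(1+\delta)P$.

Both sums are linear in the distributions, and $\boldsymbol\zeta=\mathbf 0$ satisfies the constraint strictly. Hence there is a Lagrange multiplier $A\ge0$ such that
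$$(1-2\delta^2)A+\sum_id_i\le(1+\delta)P,\qquad\text{where }d_i=\sup_{|t|\le\delta}\{f_i(t)-At^2\}\ge0.$$
It follows that $A+\sum_id_i\le(1+2\delta)P$. Fix an index $i$ that minimizes $d_i+\delta m_i(\mathbf 0)$, and call the minimum $d$. Then
$$A+Nd\le(1+3\delta)P,\qquad m_i(\mathbf 0)\le d/\delta,\qquad f_i(t)\le At^2+d\quad(|t|\le\delta).\tag{13}$$

For $N$ large, $d\le2/\sqrt N<\delta^3/4$. The inequality $f_i(\delta)\ge\delta^2$ then gives $A>1-\delta$. We can thus define $h>0$ and $\sigma>0$ by
$$c^2=\cosh^2h=A+\delta,\qquad\sigma^2\sinh^2h=d+\delta/N.$$

*Step 3. We prove that*
$$\sigma\sinh(Kh)>\tau:=\min\{1-\delta,\ \delta c^2\}.\tag{14}$$
Suppose otherwise. The points $p_k=\sigma\sinh((2k-K)h)$, $k=0,\dots,K$, divide the line into $K+2$ intervals, and $p_K=-p_0\le\tau$. We anchor one of the measures $\nu_i^t$ in each interval.

For $1\le k\le K$, let $I_k=[p_{k-1},p_k]$ and $t_k=\sigma\sinh((2k-1-K)h)/c$. Because $\sinh(Kh)\ge c\sinh((K-1)h)$, we have $|t_k|\le p_K/c^2\le\delta$. So $\nu_i^{t_k}$ is a probability measure with mean $t_k$. On the whole real line,
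$$(p_k-p_{k-1})\,T_{I_k}(\xi)\ge(\xi-p_{k-1})(p_k-\xi).$$
Integrating and using (8) and (13), we obtain
$$(p_k-p_{k-1})\int T_{I_k}\,d\nu_i^{t_k}\ge c^2t_k^2+\sigma^2\sinh^2h-f_i(t_k)>0.$$
Thus $\nu_i^{t_k}$ is anchored in $I_k$.

Next, let $g$ be 1-Lipschitz with $g(\xi)\ge\xi-p_K$. Since $\nu_i^1=\mu_i(\mathbf e^i)+\nu_i^0-\mu_i(\mathbf 0)$,
$$\int g\,d\nu_i^1\ge1-p_K-\int|\xi|\,d\nu_i^0-\int|\xi|\,d\mu_i(\mathbf 0)\ge\delta-\sqrt d-\sqrt{d/\delta}>0.$$
Thus $\nu_i^1$ is anchored in $[p_K,\infty)$. Symmetrically, $\nu_i^{-1}$ is anchored in $(-\infty,p_0]$. Lemma 3 now contradicts (6), which proves (14).

*Step 4. We compare with $R$.* By (13), (14), and $P\ge1$,
$$(1+5\delta)P\ge c^2+N\sigma^2\sinh^2h\ge W:=c^2+\frac{N\tau^2}{U_{K-1}(c)^2}.$$
Note that $\tau\ge\delta$. There are three cases.

- If $c^2\ge1/\delta$, then $\tau=1-\delta$, and so $W\ge(1-\delta)^2R^2$.
- If $(1+\delta)^{K-1}\ge1/\delta$, then (7) gives $W\ge c^2+N/U_{K-1}((1+\delta)c)^2\ge R^2/(1+\delta)^2$.
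- Otherwise, both $c$ and $K$ are bounded in terms of $\delta$. Then $W$ is at least a constant multiple of $N$, and it exceeds $R^2\le\sqrt N$ for $N$ large.

In every case, $(1+5\delta)P\ge(1-\delta)^2R^2$. Because $\delta$ was arbitrary, the theorem follows. □

It remains to remove the additive term in Theorem 4, which matters only when $R$ is bounded.

**THEOREM 6.** *For the Euclidean ball, $\alpha_K(\Gamma)=(1+o(1))R(N,K)$ as $N\to\infty$, uniformly in $K\ge1$. Splitting each coordinate into at most $K$ parts attains this value.*

PROOF. The lower bound follows from Theorem 5. For the upper bound, fix $0<\delta<1$. If $R^2\ge1/\delta$, Theorem 4 gives $\alpha_K(\Gamma)^2\le(1+\delta)R^2$.

Suppose that $R^2<1/\delta$, and let $c$ be a minimizer. Then $c^2<1/\delta$ and
$$(2/\sqrt\delta)^{K-1}\ge U_{K-1}(c)\ge\sqrt{\delta N},$$
so $K$ is large when $N$ is. Put $L=\lceil1/\delta\rceil$, $K'=K-2L$, and $c'=(1+\delta)c$. For $N$ large, (7) gives
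$$U_{K'-1}(c')\ge(1+\delta)^{K'-1}(2c)^{-2L}U_{K-1}(c)\ge U_{K-1}(c).$$

Take the knots (9) for $K'$ and $c'$, and add the knots $\pm\sqrt{l/L}$ for $0\le l<L$. There are at most $K$ parts, and the squares of adjacent knots differ by at most $\delta$. Adding knots lowers the interpolant of $t^2$. Hence, by (10), the weights of any $\mathbf z\in\Gamma$ have total second moment at most $(1+\delta)^2R^2$. Apply Lemma 2 with $D=\delta$, and then Lemma 1 with $\Lambda$ equal to the set of these weights. This gives $\alpha_K(\Gamma)^2\le(1+\delta)^2R^2+\delta$. □

**COROLLARY 7.** *For the Euclidean ball, the following hold as $N\to\infty$.*

*(a) For fixed $K\ge2$,*
$$\alpha_K(\Gamma)\sim\sqrt{\frac K{K-1}}\left(\frac{(K-1)N}{4^{K-1}}\right)^{1/(2K)}.$$
*In particular, $\alpha_2(\Gamma)\sim N^{1/4}$, which the splitting-based EAARC attains.*

*(b) For fixed $\rho>1$, the least $K$ with $\alpha_K(\Gamma)\le\rho$ is asymptotic to $\ln N/(2\operatorname{arccosh}\rho)$.*

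PROOF. For fixed $K\ge2$, the bound $R^2\le\sqrt N$ forces the minimizer $c$ to infinity, where $U_{K-1}(c)\sim(2c)^{K-1}$. Minimizing $c^2+N(2c)^{2-2K}$ gives the formula in (a), and Example 1 gives the last claim there.

For (b), let $K/\ln N\to\gamma\in(0,\infty)$. Then $N/U_{K-1}(\cosh h)^2$ tends to zero if $h>1/(2\gamma)$ and to infinity if $h<1/(2\gamma)$. It is nonincreasing in $h$, so $R\to\cosh(1/(2\gamma))$. The claim follows because $\alpha_K$ is nonincreasing in $K$. □

The choice of basis matters. Separable quadratic rules are also tractable on the ball (Woolnough et al. 2021), but their worst-case loss has the same order as that of affine rules.

**PROPOSITION 8.** *On the Euclidean ball, the basis $\phi_{ik}(t)=t^k$, $1\le k\le K$, loses a factor of at least $(1+1/(4N))^{-1/2}\sqrt N/K$.*

PROOF. Use the instance and notation of Theorem 5, and fix $i$. The polynomials $\pi_s(t)=y_{is}(t\mathbf e^i)$ are nonnegative on $[-1,1]$ and sum to one. By the Fejér–Riesz theorem, $\pi_s(\sin\theta)=|q_s(\theta)|^2$, where $q_s$ is a complex trigonometric polynomial in $\theta/2$ of degree at most $K$.

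The vector $\mathbf q(\theta)=(q_s(\theta))_s$ has Euclidean norm one. Bernstein's inequality, applied to its inner product with each unit vector, gives $\|\mathbf q'(0)\|_2\le K/2$. Differentiating $\sum_s(s/x)\pi_s(t)=t$ at zero, we get
$$1\le2\sum_s|s/x|\,|q_s(0)|\,|q_s'(0)|\le K\sqrt{m_i(\mathbf 0)}.$$
Squaring and summing over $i$ yields $P\ge N/K^2$. □

## 5. General Absolute Norms

We now allow any absolute norm, and we let the knots depend on both the norm and the coordinate. Write
$$J=\lfloor K/2\rfloor,\qquad\kappa=\min\{K,J+2\}.$$
The knots are chosen by a greedy procedure of the kind that Bertsimas and Goyal (2012) and Ben-Tal et al. (2020) use for covering problems.

**THEOREM 9.** *Let $N\ge2$. For every absolute norm, $\alpha_K(\Gamma)\le10N^{1/\kappa}$. The bound is achieved by splitting each coordinate into at most $K$ parts. For $K=2$, it is achieved by the splitting-based EAARC.*

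PROOF. By Lemma 1, it suffices to choose knots so that each $\mathbf z\in\Gamma$ can be rounded randomly to adjacent knots, with mean $\mathbf z$, in such a way that the outcome $\boldsymbol\xi$ always has norm at most $10N^{1/\kappa}$.

For $K=1$, the knots $\pm1$ give $\|\boldsymbol\xi\|\le N$. So let $K\ge2$, and put $a=\lceil N^{1/\kappa}\rceil\ge2$.

Start from $\boldsymbol\beta=\mathbf 0$. As long as some $\mathbf z\in\Gamma$ violates
$$\sum_i\big(\min\{|z_i|,1/a\}-\beta_i\big)^+\le a,\tag{15}$$
record the vector $(\min\{|z_i|,1/a\})_i\in\Gamma$, and replace $\boldsymbol\beta$ by its coordinatewise maximum with that vector. Each step increases $\sum_i\beta_i$ by more than $a$, and this sum never exceeds $N/a$. Thus at most $N/a^2$ vectors are recorded. At the end, $\boldsymbol\beta$ is their coordinatewise maximum, and (15) holds on $\Gamma$. If $K=2$, then $N/a\le a$, and so $\boldsymbol\beta=\mathbf 0$.

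For $K\le3$, give coordinate $i$ the knots $\pm\beta_i$ and $\pm1$. For $K\ge4$, give it the knots
$$0,\qquad\pm\beta_ia^{-j}\quad(0\le j\le J-2),\qquad\pm1.$$
After repeated knots are merged, there are at most $K$ parts.

Fix $\mathbf z\in\Gamma$. Call coordinate $i$ *outer* if $\beta_i\le|z_i|\le1/a$. Call it *inner* if $|z_i|<\beta_i$ when $K\le3$, or if $|z_i|<\beta_ia^{1-J}$ when $K\ge4$. Every other coordinate satisfies $|\xi_i|\le a|z_i|$, however it is rounded.

An outer coordinate is rounded to $\pm1$ with probability
$$\frac{|z_i|-\beta_i}{1-\beta_i}\le2(|z_i|-\beta_i),$$
and otherwise satisfies $|\xi_i|\le|z_i|$. Apply Lemma 2 to the indicators of these events. By (15), we can arrange that at most $2a+1$ outer coordinates are rounded to $\pm1$.

We next show that the inner coordinates can be made to contribute norm at most $a$. For $K=2$, there are none. For $K=3$, they contribute at most $\|\boldsymbol\beta\|\le N/a^2\le a$.

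For $K\ge4$, an inner coordinate is nonzero with some probability $q_i\le1/a$, and then $|\xi_i|=\beta_ia^{2-J}$. There are at most $a^J$ recorded vectors. Divide them into $a$ groups of at most $a^{J-1}$ each, and assign each inner coordinate $i$ to a group containing a vector that attains $\beta_i$. Choose one group uniformly at random. Make each of its coordinates nonzero with conditional probability $aq_i$, and set the other inner coordinates to zero. The marginals are correct, and the contribution has norm at most $a^{J-1}a^{2-J}=a$.

Monotonicity of the norm and the triangle inequality now give
$$\|\boldsymbol\xi\|\le a\|\mathbf z\|+(2a+1)+a\le5a\le10N^{1/\kappa}.\qquad\square$$

This is an existence result, and we do not claim that the greedy procedure is efficient. The next theorem shows that its exponent is optimal for every $K$.

**THEOREM 10.** *Let $N\ge2^\kappa$. There are an absolute norm and an instance of the form (4), with $O(NK)$ variables and constraints, such that a separable rule achieves $x=1$ and every rule of order $K$ has $x\le24KN^{-1/\kappa}$. Consequently, for this norm,*
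$$\alpha_K(\Gamma)\ge\frac{N^{1/\kappa}}{24K}.$$

PROOF. Let $Q=\lfloor N^{1/\kappa}\rfloor\ge2$, $n=Q^\kappa$, and $t_j=Q^{-j}$ for $0\le j\le J$. We first construct partitions $\mathcal P_1,\dots,\mathcal P_J$ of the first $n$ coordinates such that
$$|S|=Q^{j+1},\qquad|S\cap S'|\le Q^l\qquad(S\in\mathcal P_j,\ S'\in\mathcal P_l,\ l<j).\tag{16}$$
For $K=1$, no partition is needed. For $K=2$, take a single block.

For $K\ge3$, we have $\kappa=J+2$. Identify the $n$ coordinates with the group $\mathbb Z_Q^{J+2}$, and let $\mathcal P_j$ consist of the cosets of
$$V_j=\{\mathbf v:\ v_{j+1}=v_{J+2},\ \ v_r=0\text{ for }j+2\le r\le J+1\}.$$
This subgroup has $Q^{j+1}$ elements. If $l<j$ and $\mathbf v\in V_l\cap V_j$, then $v_{l+1}=v_{J+2}=v_{j+1}=0$, so only $v_1,\dots,v_l$ can be nonzero. This proves (16).

Let $\Gamma$ be the convex hull of all sign changes of the vectors $\mathbf e^1,\dots,\mathbf e^N$ and $t_j\mathbf 1_S$, where $S\in\mathcal P_j$ and $\mathbf 1_S$ is its indicator vector. It is the unit ball of an absolute norm with $\|\mathbf e^i\|=1$. Put $L=Q$ if $J\ge1$, and $L=1$ if $J=0$. Every $\mathbf z\in\Gamma$ satisfies
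$$\sum_i|z_i|\le L,\qquad\sum_{i\in S}(|z_i|-t_j)^+\le1\quad(S\in\mathcal P_j).\tag{17}$$
Indeed, both left-hand sides are convex, and (16) gives the bounds at the generating vectors.

The instance is (4) with $G=\{0,\pm t_0,\dots,\pm t_J\}$ and the budget constraints
$$\sum_i\sum_s|s|\,y_{is}\le L,\qquad\sum_{i\in S}\sum_s(|s|-t_j)^+y_{is}\le1\quad(S\in\mathcal P_j).\tag{18}$$
The functions $|s|$ and $(|s|-t_j)^+$ are linear between consecutive points of $G$. By (17), the interpolation weights on $G$ therefore achieve $x=1$.

Now suppose that a rule of order $K$ achieves $x=1/\alpha$, where $0<\alpha<Q/(16J+4)$. Write $\mu_i^t=\mu_i(t\mathbf e^i)$. By (5) and nonnegativity, $\mu_i^{z_i}\le\mu_i(\mathbf z)+\mu_i(\mathbf 0)$ as measures. Applying (18) at $\mathbf z=\pm t_j\mathbf 1_S$ and at $\mathbf 0$ gives
$$\sum_{i\in S}\int(|\xi|-\alpha t_j)^+\,d\mu_i^{\pm t_j}\le2\alpha\qquad(S\in\mathcal P_j).$$
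Because $|S|t_j=Q$, each of the $2J$ quantities
$$\frac1{t_j}\int(|\xi|-\alpha t_j)^+\,d\mu_i^{\pm t_j},\qquad1\le j\le J,\tag{19}$$
has average at most $2\alpha/Q$ over $i\le n$. If $K\ne2$, we also consider
$$\frac1{t_J}\int|\xi|\,d\mu_i^0,\tag{20}$$
whose average is at most $\alpha LQ^J/n=\alpha/Q$. These averages sum to at most $(4J+1)\alpha/Q<1/4$. Hence there is an index $i$ for which all of the quantities are below $1/4$.

For this index, $\mu_i^1$ has mean one and is thus anchored in $[1/2,\infty)$. For $1\le j\le J$, the interval $I_j=[t_j/2,\ t_{j-1}/2]$ has midpoint $(Q+1)t_j/4\ge\alpha t_j$. Therefore
$$T_{I_j}(\xi)\ge\xi-t_j/2-2(|\xi|-\alpha t_j)^+,$$
and the bound on (19) shows that $\mu_i^{t_j}$ is anchored in $I_j$. In the same way, the measures $\mu_i^{-t_j}$, $0\le j\le J$, are anchored in the reflected intervals. If $K\ne2$, the bound on (20) also shows that $\mu_i^0$ is anchored in $[-t_J/2,t_J/2]$.

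By Lemma 3, we have $2J+3\ge K+2$ independent measures if $K\ne2$, and four if $K=2$. This contradicts (6). Hence
$$x\le\frac{16J+4}{Q}\le24KN^{-1/\kappa}.\qquad\square$$

## 6. Conclusion

We have measured what further splitting can add to the splitting-based EAARC for uncertain linear programs with fixed recourse over a norm ball. The largest possible gain in radius is $(1+o(1))N^{1/4}$ for the Euclidean norm, and it has order $\sqrt N$ for the worst absolute norm. Among rules with $K$ basis functions per coordinate, splitting is optimal in the worst case. This holds up to a factor of $1+o(1)$ for the Euclidean ball, and up to a factor of $O(K)$ when the worst case is also taken over absolute norms.

Our upper bounds are relative to separable rules and do not bound the gap to the fully adjustable counterpart. In addition, Theorems 9 and 10 match only for the worst norm. This leaves the following question: Is there a universal constant $C$ such that, for every absolute norm and every $K$, some splitting into $K$ parts loses at most $C\alpha_K(\Gamma)$?
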